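\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title{\bf A Short Proof of Exponential Decay for the Matrix Dyson Equation at Large Spectral Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\cS$ be a positivity preserving linear operator on $N\times N$ matrices whose entries are $O(1/N)$ and decay exponentially. Dubova proved that for large $|z|$ the solution of the Matrix Dyson Equation $-M(z)^{-1}=z+\cS(M(z))$ is a Laurent series indexed by ordered trees, and that it decays off the diagonal at almost the rate of $\cS$. We derive this theorem from a single bound on the bilinear map $(A,B)\mapsto A\cS(B)$, which needs only the triangle inequality and a geometric series. We also shorten the proof of the companion theorem: for centered Hermitian random matrices with bounded moments and exponential tree decay of cumulants, $\frac1N\Tr M(z)$ approximates the expected Stieltjes transform of the eigenvalue distribution.
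\end{abstract}

\section{Introduction}

The eigenvalues of a large Wigner matrix follow the semicircle law, whose Stieltjes transform solves $-m^{-1}=z+m$. If the entries remain independent but have different variances $S_{xy}$, this equation becomes the system $-m_x^{-1}=z+\sum_yS_{xy}m_y$. For large $|z|$ its solution is a Laurent series whose coefficients are sums over ordered trees; see Erd\H{o}s and M\"uhlbacher \cite{EM} and the work of Ottolini cited there.

Correlations between the entries lead to the Matrix Dyson Equation (MDE)
\begin{equation}\label{eq:MDE}
-M(z)^{-1}=z+\cS(M(z)).
\end{equation}
Here $\cS$ is a linear operator on $\mathbb{C}^{N\times N}$, given by $\cS(A)=\mathbb{E}HAH$ for a centered Hermitian random matrix $H$. Such an operator \textit{preserves positivity}: $A\ge0$ implies $\cS(A)\ge0$. For every positivity preserving $\cS$ and every $z$ in the upper half plane $\mathbb{H}$, exactly one solution of \eqref{eq:MDE} satisfies $\im M(z):=\frac1{2i}(M(z)-M(z)^*)>0$. It is holomorphic in $z$, and its operator norm is at most $1/\im z$ (\cite[Theorem 2.1]{HRS}, see also \cite[Section 2.1]{AEK}). This statement defines $M(z)$, and it is the only result on MDE that we use.

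Dubova \cite{D} extended the tree expansion to \eqref{eq:MDE}. The main theorem of \cite{D} says that if the entries of $\cS$ are $O(1/N)$ and decay exponentially on the length scale $l$, then for large $|z|$ the expansion converges to $M(z)$, and $M(z)$ decays on the scale $(1+\varepsilon)l$. The proof there, which is the only one we know, bounds the contribution of a tree with $k$ edges by a sum over $2^k$ auxiliary graphs. These graphs are split into paths and cycles, the sums along them are compared with convolution powers of $e^{-|x|}$, and the convolutions are estimated by Fourier inversion and residues.

We replace all these steps by the inequality
\[
\|A\cS(B)\|_{(1+\varepsilon)l}\le \mathrm{const}\cdot\|A\|_{(1+\varepsilon)l}\|B\|_{(1+\varepsilon)l}
\]
for the weighted maximum norm in which the theorem is stated (Lemma \ref{lem:bilinear}). A general matrix product can lose a factor $N$ in this norm. The product $A\cS(B)$ does not, and every tree is built from this product alone. A continuity argument then identifies the series with $M(z)$, so the Stieltjes representation from \cite{AEK}, which is used in \cite{D}, is not needed either.

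The second theorem of \cite{D} relates $M(z)$ to the eigenvalues of centered random matrices with exponentially decaying cumulants. Its proof divides both the moments of $H$ and the tree sums into three parts, according to which indices lie within $(\log N)^2$ of each other. We sum over all indices at once. The tree sums then appear exactly, and one counting lemma disposes of all other terms.

Several ingredients are borrowed. The tree recursion comes from \cite{EM,D}, and our induction is a matrix form of the bound in \cite[Remark 2.3]{EM}. Giving up part of an exponential rate to gain summability is a familiar device for matrices with off-diagonal decay, cf.\ Jaffard \cite{J}. The closest relatives of Lemma \ref{lem:bilinear} that we know are the separate bounds on $\cS$ and on matrix products in polynomially weighted norms by Adhikari and Che \cite[Lemmas 2.11 and 3.1]{AC}. The counting lemma extends the auxiliary graphs of \cite{D} to arbitrary partitions and applies Wigner's classical count \cite[Section 2.1]{AGZ} to their components.

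Other decay estimates for $M(z)$ are known: faster than any power, down to the level $1/N$, for flat $\cS$ \cite{AEK}; exponential, for correlations of finite range \cite{C}; and polynomial \cite{AC}. They also reach values of $z$ near the spectrum, which we do not treat. Reker \cite{R} bounded the moments of $H$ under polynomial decay of cumulants by a graph reduction algorithm, showing in particular that crossing pairings are subleading.

\section{Main results}

Both theorems below are due to Dubova \cite{D}, apart from the value of the constant $R$. Our contribution is their proofs.

\subsection{Ordered trees and their pairings}
\label{sec:trees}

Write $[N]=\{1,\ldots,N\}$. A rooted tree is \textit{ordered} if the children of each vertex are linearly ordered, and $\cT_k$ is the set of such trees with $k$ edges. The \textit{walk around} $\Gamma\in\cT_k$ begins at the root. It moves to the first unvisited child of the current vertex when there is one, and to the parent otherwise. After $2k$ steps it is back at the root and has crossed every edge twice. Pairing the two steps that cross the same edge gives a partition $\pi_\Gamma$ of $[2k]$.

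The tree is determined by the set of steps that lead away from the root, and these are the smaller elements of the pairs. Therefore $|\cT_k|\le4^k$, and the map $\Gamma\mapsto\pi_\Gamma$ is injective.

\subsection{Solution of MDE for large $|z|$}

The entries of $\cS$ are defined by $[\cS(A)]_{xv}=\sum_{y,u}\cS_{xy,uv}A_{yu}$. Put
\[
\rho(xy,uv)=\min\{|x-u|+|y-v|,\ |x-v|+|y-u|\},
\]
and for $l>0$ measure the decay of matrices and operators by the norms
\[
\|A\|_l=\max_{x,y}e^{|x-y|/l}|A_{xy}|,\qquad
\|\cS\|_l=\max_{x,y,u,v}e^{\rho(xy,uv)/l}|\cS_{xy,uv}|.
\]
The \textit{value} of $\Gamma\in\cT_k$ is the matrix with entries
\begin{equation}\label{eq:val}
\val_{ab}(\Gamma)=\sum_{\substack{x_0,\ldots,x_{2k}\in[N]\\ x_0=a,\ x_{2k}=b}}\ \prod_{\substack{\{i,j\}\in\pi_\Gamma\\ i<j}}\cS_{x_{i-1}x_i,\,x_{j-1}x_j}.
\end{equation}
This is the definition of \cite{D}, with the labels numbered along the walk. Let
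\[
C_k=\sum_{\Gamma\in\cT_k}\val(\Gamma).
\]
For example, $C_0=I$, $C_1=\cS(I)$ and $C_2=\cS(I)^2+\cS(\cS(I))$.

\begin{thm}\label{thm:main}
Let $l,c,\varepsilon>0$, and let $\cS$ be a linear operator on $\mathbb{C}^{N\times N}$ with $\|\cS\|_l\le c/N$. Set
\[
L=(1+\varepsilon)l,\qquad \delta=\frac1l-\frac1L,\qquad R=8c\coth^2\frac\delta2 .
\]
Then $\|C_k\|_L\le R^k$ for all $k\ge0$. For every $z\in\mathbb{C}$ with $|z|^2>R$ the series
\begin{equation}\label{eq:series}
F(z)=-\sum_{k=0}^\infty C_kz^{-2k-1}
\end{equation}
converges absolutely, solves \eqref{eq:MDE} and satisfies
\begin{equation}\label{eq:decay}
\|F(z)\|_L\le\frac{|z|}{|z|^2-R}.
\end{equation}
If $\cS$ preserves positivity, so that $M$ is defined, then $M(z)=F(z)$ for all $z\in\mathbb{H}$ with $|z|^2>R$.
\end{thm}

Preservation of positivity is implicit in \cite{D}, where $M$ is also defined through \cite{HRS}. The constant chosen in \cite{D} is $8c(2e^{1/l}/\delta)^2$. Ours is smaller, because $\coth\frac\delta2=\frac{e^\delta+1}{e^\delta-1}<2e^{\delta}/\delta$ and $\delta<1/l$.

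\subsection{Random matrices with exponentially decaying cumulants}
\label{sec:model}

For each $N$ let $H=N^{-1/2}W$, where $W=(w_{xy})$ is an $N\times N$ Hermitian random matrix with centered entries. Denote joint cumulants by $\kappa$. We make the assumptions of \cite{D}, which are modelled on \cite{EKS}. All constants in them are independent of $N$.
\begin{enumerate}
\item[(A)] For every $k$ there is $\mu_k$ such that $\mathbb{E}|w_{xy}|^k\le\mu_k$ for all $x,y$.
\item[(B)] There are $l,c>0$ such that $|\kappa(w_{xy},w_{uv})|\le ce^{-\rho(xy,uv)/l}$ for all indices. For $k\ge3$,
\[
|\kappa(w_{x_1y_1},\ldots,w_{x_ky_k})|\le\prod_{\{i,j\}\in E(T)}|\kappa(w_{x_iy_i},w_{x_jy_j})|,
\]
where $T$ is a spanning tree on $[k]$ of minimal total length, the edge $\{i,j\}$ having length $\rho(x_iy_i,x_jy_j)$.
\end{enumerate}
Centering is not listed among the assumptions in \cite{D}, but it is used in the proof there. Let $\cS(A)=\mathbb{E}HAH$, so that
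\begin{equation}\label{eq:cov}
\cS_{xy,uv}=\frac1N\mathbb{E}w_{xy}w_{uv}=\frac1N\kappa(w_{xy},w_{uv}).
\end{equation}
The empirical distribution of the eigenvalues of $H$ has the Stieltjes transform $S^{(N)}(z)=\frac1N\Tr(H-z)^{-1}$.

\begin{thm}\label{thm:stieltjes}
Let $W$ be centered and satisfy (A) and (B). Then $\cS$ preserves positivity, $\|\cS\|_l\le c/N$, and for every $z\in\mathbb{H}$
\[
\lim_{N\to\infty}\Big(\mathbb{E}S^{(N)}(z)-\frac1N\Tr M(z)\Big)=0.
\]
\end{thm}

Theorem \ref{thm:main} is proved in Section \ref{sec:MDE}, and Theorem \ref{thm:stieltjes} in Section \ref{sec:moments}.

\section{Solution of MDE}
\label{sec:MDE}

\subsection{Recursion for the value of a tree}

Let $\Gamma\in\cT_k$ with $k\ge1$. Deleting the edge from the root to its last child leaves a tree $\Gamma_1\in\cT_p$ containing the root and a tree $\Gamma_2\in\cT_q$ rooted at that child. Every pair $(\Gamma_1,\Gamma_2)$ with $p+q=k-1$ arises exactly once.

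The walk around $\Gamma$ goes around $\Gamma_1$, crosses the deleted edge at step $2p+1$, goes around $\Gamma_2$ and crosses back at step $2k$. Fixing $x_{2p}=x$, $x_{2p+1}=y$ and $x_{2k-1}=u$ in \eqref{eq:val}, we find
\[
\val_{ab}(\Gamma)=\sum_{x,y,u}\val_{ax}(\Gamma_1)\,\cS_{xy,ub}\val_{yu}(\Gamma_2).
\]
Consequently,
\begin{equation}\label{eq:rec}
\val(\Gamma)=\val(\Gamma_1)\,\cS(\val(\Gamma_2)),\qquad C_k=\sum_{p+q=k-1}C_p\,\cS(C_q).
\end{equation}

\subsection{Bilinear estimate and decay of the solution}

\begin{lem}\label{lem:bilinear}
Let $\|\cS\|_l\le c/N$, and let $L,\delta,R$ be as in Theorem \ref{thm:main}. Then for all $A,B\in\mathbb{C}^{N\times N}$
\[
\|A\cS(B)\|_L\le\frac R4\|A\|_L\|B\|_L.
\]
\end{lem}

\begin{proof}
We may assume $\|A\|_L=\|B\|_L=1$. Whether $\rho(xy,ub)$ equals $|x-u|+|y-b|$ or $|x-b|+|y-u|$, the triangle inequality gives
\[
|a-b|\le|a-x|+\rho(xy,ub)+|y-u|.
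\]
Since $1/l=1/L+\delta$, it follows that
\[
|A_{ax}\,\cS_{xy,ub}\,B_{yu}|\le\frac cN\,e^{-|a-b|/L}\,e^{-\delta\rho(xy,ub)}.
\]
Now sum over $x,y,u$ and use $\sum_{n\in\mathbb{Z}}e^{-\delta|n|}=\coth\frac\delta2$:
\begin{align*}
e^{|a-b|/L}\,\big|[A\cS(B)]_{ab}\big|
&\le\frac cN\sum_{x,y,u}\Big(e^{-\delta|x-u|-\delta|y-b|}+e^{-\delta|x-b|-\delta|y-u|}\Big)\\
&\le 2c\coth^2\frac\delta2=\frac R4. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\|I\|_L=1$. By induction, \eqref{eq:rec} and Lemma \ref{lem:bilinear} give $\|\val(\Gamma)\|_L\le(R/4)^k$ for $\Gamma\in\cT_k$. As $|\cT_k|\le4^k$, we get $\|C_k\|_L\le R^k$. Hence \eqref{eq:series} converges absolutely and locally uniformly for $|z|^2>R$, and \eqref{eq:decay} holds. By \eqref{eq:rec},
\[
F\,\cS(F)=\sum_{k\ge1}C_kz^{-2k}=-zF-I.
\]
Thus $F$ is invertible and solves \eqref{eq:MDE}.

Suppose that $\cS$ preserves positivity. It then maps Hermitian matrices to Hermitian matrices, and so commutes with $\im$. Taking the imaginary part of $-F^*=F^*(z+\cS(F))F$ gives the standard identity
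\[
\im F=F^*\big(\im z+\cS(\im F)\big)F.
\]
On the connected set $\Omega=\{z\in\mathbb{H}:|z|^2>R\}$ it shows that $\im F(z)\ge0$ implies $\im F(z)>0$. The set of $z\in\Omega$ with $\im F(z)>0$ is therefore both open and closed in $\Omega$. It is nonempty, since $\eta F(i\eta)\to iI$ as $\eta\to+\infty$. So $\im F>0$ on all of $\Omega$, which means that $F=M$ there.
\end{proof}

\begin{rem}
For $\varepsilon=0$ the coefficients admit no bound uniform in $N$. Take $K_{xy}=e^{-|x-y|/l}$ and $\cS(A)=\frac1N(\Tr A)K$. Then $\|\cS\|_l\le1/N$, while the $(1,N)$ entry of $C_2=K^2+K$ equals $(N+1)K_{1N}$. Hence $\|C_2\|_l\ge N+1$.
\end{rem}

\section{Convergence of the moments and of the Stieltjes transform}
\label{sec:moments}

Let $H$ be as in Section \ref{sec:model}, and put $m_k^{(N)}=\frac1N\mathbb{E}\Tr H^k$. These moments are finite by (A). The constants implied by $O(\cdot)$ in this section depend only on $k$, $l$ and $c$.

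\begin{prp}\label{prp:moments}
Let $W$ be centered and satisfy (A) and (B). Then
\[
m_k^{(N)}=\begin{cases}
\frac1N\Tr C_{k/2}+O(N^{-1}), & k\text{ even},\\[2pt]
O(N^{-1/2}), & k\text{ odd}.
\end{cases}
\]
\end{prp}

The proposition rests on one lemma. We prove the lemma first, and then deduce the proposition and Theorem \ref{thm:stieltjes}.

\subsection{Notation}

Fix $k\ge1$ and read the positions $1,\ldots,k$ cyclically, so that $0$ stands for $k$. For a partition $\pi$ of $[k]$ let $|\pi|$ be the number of its blocks, and set
\[
V(\pi)=\sum_{x_1,\ldots,x_k\in[N]}\ \prod_{B\in\pi}\kappa(w_{x_{i-1}x_i}: i\in B).
\]
The moment--cumulant formula $\mathbb{E}X_1\cdots X_k=\sum_\pi\prod_{B\in\pi}\kappa(X_i:i\in B)$ gives
\begin{equation}\label{eq:expansion}
m_k^{(N)}=N^{-k/2-1}\sum_\pi V(\pi).
\end{equation}

\subsection{Estimate for a single partition}

\begin{lem}\label{lem:count}
If a partition $\pi$ of $[k]$ is not of the form $\pi_\Gamma$ for an ordered tree $\Gamma$, then $V(\pi)=O(N^{\lceil k/2\rceil})$.
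\end{lem}

\begin{proof}
If $\pi$ has a block of size one, then $V(\pi)=0$ by centering. So assume that all blocks have size at least two. In particular, $|\pi|\le k/2$.

For a simple graph $G$ on $[k]$ let $v_i$ be the connected component containing $i$. Call $G$ \textit{compatible} if $\{v_{i-1},v_i\}=\{v_{j-1},v_j\}$ whenever $i$ and $j$ lie in the same block of $\pi$.

Given $x_1,\ldots,x_k$, take on each block the spanning tree from (B), which for a block of size two is a single edge. For every edge $\{i,j\}$ of these trees, $\rho(x_{i-1}x_i,x_{j-1}x_j)$ equals
\[
|x_{i-1}-x_{j-1}|+|x_i-x_j|\qquad\text{or}\qquad|x_{i-1}-x_j|+|x_i-x_{j-1}|.
\]
In the first case draw the edges $\{i-1,j-1\}$ and $\{i,j\}$, and otherwise draw $\{i-1,j\}$ and $\{i,j-1\}$. Discard loops and repetitions. The resulting graph $G$ is compatible, because each block is connected by its spanning tree. By (B), the corresponding term of $V(\pi)$ has modulus at most $c^{k-|\pi|}\prod_{\{r,s\}\in E(G)}e^{-|x_r-x_s|/l}$. Hence
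\[
|V(\pi)|\le c^{k-|\pi|}\sum_{G\text{ compatible}}\ \sum_{x_1,\ldots,x_k}\ \prod_{\{r,s\}\in E(G)}e^{-|x_r-x_s|/l}.
\]
There are at most $2^{k^2}$ graphs in this sum. Let $G$ be one of them, with $q$ components. Keeping only a spanning forest of $G$ and summing from the leaves, we bound the inner sum by $N^q(\coth\frac1{2l})^{k-q}$. It remains to show that $q<k/2+1$.

The closed walk $v_0,v_1,\ldots,v_k=v_0$ visits all $q$ components. By compatibility, steps from the same block use the same edge or loop. So the walk traces a connected graph with $q$ vertices and at most $|\pi|\le k/2$ edges, and $q\le k/2+1$.

Suppose that equality holds. Then the traced graph is a tree with $k/2$ edges, all blocks are pairs, and different blocks use different edges. Thus every edge is crossed exactly twice, at the two steps of one block. Root the tree at $v_0$, order the children of each vertex by the time of their first visit, and call the result $\Gamma$. Once the walk has moved from a vertex to its parent, it can never come back to that vertex. So it moves only to unvisited children or to the parent, and it moves to the parent only after visiting all children. It is therefore the walk around $\Gamma$, and $\pi=\pi_\Gamma$, contrary to the hypothesis.
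\end{proof}

\subsection{Proofs of Proposition \ref{prp:moments} and Theorem \ref{thm:stieltjes}}

\begin{proof}[Proof of Proposition \ref{prp:moments}]
The case $k=0$ is trivial. For even $k\ge2$ and $\Gamma\in\cT_{k/2}$, formulas \eqref{eq:val} and \eqref{eq:cov} give $V(\pi_\Gamma)=N^{k/2}\Tr\val(\Gamma)$. Since $\Gamma\mapsto\pi_\Gamma$ is injective, these partitions contribute exactly $\frac1N\Tr C_{k/2}$ to \eqref{eq:expansion}. For odd $k$ there are no such partitions. By Lemma \ref{lem:count}, all other partitions together contribute $O(N^{\lceil k/2\rceil-k/2-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stieltjes}]
If $A\ge0$, then $HAH\ge0$, so $\cS$ preserves positivity. The bound $\|\cS\|_l\le c/N$ follows from \eqref{eq:cov} and (B). Apply Theorem \ref{thm:main} with $\varepsilon=1$. It gives in particular $|\frac1N\Tr C_k|\le R^k$.

Put $f_N(z)=\mathbb{E}S^{(N)}(z)-\frac1N\Tr M(z)$, and first let $z\in\mathbb{H}$ satisfy $\theta:=R/|z|^2<1$. For real $\lambda$ and $n\ge1$,
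\[
\Big|\frac1{\lambda-z}+\sum_{k=0}^{2n-1}\frac{\lambda^k}{z^{k+1}}\Big|
=\frac{\lambda^{2n}}{|z|^{2n}|\lambda-z|}\le\frac{\lambda^{2n}}{|z|^{2n}\im z}.
\]
Average over the eigenvalues of $H$, take the expectation and compare with \eqref{eq:series}:
\[
|f_N(z)|\le\Big|\sum_{k=0}^{2n-1}\frac{m_k^{(N)}}{z^{k+1}}-\sum_{k=0}^{n-1}\frac{\Tr C_k}{Nz^{2k+1}}\Big|
+\frac{m_{2n}^{(N)}}{|z|^{2n}\im z}+\frac{\theta^n}{|z|(1-\theta)}.
\]
Let $N\to\infty$ with $n$ fixed. By Proposition \ref{prp:moments}, the first term tends to $0$ and the second has upper limit at most $\theta^n/\im z$. Since $n$ is arbitrary, $f_N(z)\to0$.

The functions $f_N$ are holomorphic on $\mathbb{H}$, satisfy $|f_N(z)|\le2/\im z$, and tend to $0$ on a nonempty open subset. By Vitali's theorem they tend to $0$ on all of $\mathbb{H}$.
\end{proof}

\end{document}
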